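# A Short Proof of the Performance Loss Bound for State Aggregation with Invariant Weights

Claude

*Autonomous unpublished manuscript*

Van Roy (2006) bounded the performance loss at a fixed point of approximate value iteration with state aggregation, when the projection is weighted by an invariant distribution of the greedy policy. We give a short proof with the same hypotheses and the same constant. We shift the approximation by a constant until it touches the optimal cost-to-go function from below, and we read the bound off the cell where the two meet. The proof uses no contraction estimate and no prior bound on the approximation error. It also covers Boltzmann exploration and, without a passage to the limit, the average-cost objective.

*Key words:* approximate value iteration; state aggregation; Bellman residual; average cost

## 1. Preliminaries

We work with a Markov decision process (MDP) that has a finite state space $\mathcal S$, finite action sets $\mathcal U_x$, costs $g_u(x)$, transition probabilities $p_{xy}(u)$, and a discount factor $\alpha\in(0,1)$. A stationary policy $\mu$ has cost vector $g_\mu$, transition matrix $P_\mu$, and cost-to-go function $J_\mu=\sum_{t\ge0}\alpha^tP_\mu^tg_\mu$. Write

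$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J,\qquad J^*=\min_\mu J_\mu .$$

Minima and inequalities are componentwise, and $\mathbf 1$ is the vector of ones. We call $\mu$ *greedy* for $J$ if $T_\mu J=TJ$. A probability vector $\pi$ is *invariant* for $\mu$ if $\pi^\top P_\mu=\pi^\top$.

The only result on discounted problems that we take for granted is Bellman's equation $TJ^*=J^*$ (Puterman [10]). Two further properties can be read from the definitions. First, $J\le J'$ implies $TJ\le TJ'$. Second, subtracting $c\mathbf 1$ from $J$ subtracts $\alpha c\mathbf 1$ from both $T_\mu J$ and $TJ$, and so leaves the greedy policies unchanged.

## 2. Preview of results

Divide $\mathcal S$ into nonempty cells $\mathcal S_1,\dots,\mathcal S_K$. For $r\in\mathbb R^K$, let $\Phi r$ be the function equal to $r_k$ on $\mathcal S_k$. Let $\Pi_\pi$ replace a function by its $\pi$-weighted mean on each cell, and put

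$$\Delta=\min_{r\in\mathbb R^K}\|J^*-\Phi r\|_\infty .$$

The main theorem of Van Roy [14, Theorem 5.1] (see also [13]) concerns a solution of $\Phi\tilde r=\Pi_\pi T\Phi\tilde r$, where $\pi$ gives positive mass to each cell and is invariant for a policy $\mu$ that is greedy for $\Phi\tilde r$. It asserts that

$$(1-\alpha)\,\pi^\top(J_\mu-J^*)\le 2\alpha\Delta. \tag{1}$$

With weights fixed in advance, the normalized loss can instead be of order $\Delta/(1-\alpha)$ [14, Theorem 4.2].

The proof in [14] is the only earlier one we know. It rests on the approximation error bound of Tsitsiklis and Van Roy [12] and Gordon [6],

$$\|\Phi\tilde r-J^*\|_\infty\le\frac{2\Delta}{1-\alpha}, \tag{2}$$

whose large factor is cancelled at the end.

We avoid this detour. The greedy policy does not depend on the additive level of $\Phi\tilde r$, so we are free to choose that level. We choose it so that the shifted function $J$ touches $J^*$ from below. On a cell where they touch,

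$$TJ\le J^*\le J+2\Delta .$$

The fixed point equation makes the mean of $TJ-J$ the same on all cells, so this one cell controls the overall mean, and (1) follows.

The proof is in §4. An example in §5 attains equality in (1). In §§6 and 7 the same argument gives the exploration and average-cost bounds [14, Theorems 7.1 and 9.1].

## 3. State aggregation

If $\pi$ gives positive mass to each cell, the $\pi$-weighted least-squares projection onto the range of $\Phi$ is

$$(\Pi_\pi f)(x)=\frac{\sum_{y\in\mathcal S_k}\pi(y)f(y)}{\sum_{y\in\mathcal S_k}\pi(y)},\qquad x\in\mathcal S_k .$$

We call this number the *mean of $f$ on $\mathcal S_k$*. The overall mean $\pi^\top f$ is a convex combination of the cell means. The equation $\Phi\tilde r=\Pi_\pi T\Phi\tilde r$ says that the *residual* $T\Phi\tilde r-\Phi\tilde r$ has mean zero on each cell.

The values of $J^*$ on a cell all lie within $\Delta$ of a single number. Hence

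$$J^*(x)\le J^*(z)+2\Delta\quad\text{whenever $x$ and $z$ share a cell.} \tag{3}$$

The devices we use have precedents. Examining a point of contact is the usual way to prove a maximum principle, and monotonicity and constant shifts underlie the residual bounds of MacQueen [8] and Odoni [9]. In approximate linear programming, de Farias and Van Roy [3] shift a best approximation of $J^*$ by a constant to make it feasible, and hence a lower bound on $J^*$. Here it is the fixed point that is shifted.

Bounding loss by the on-policy residuals of an optimistic estimate is familiar from regret analysis. Dong, Van Roy, and Zhou [4, 5] do this with aggregated states, obtaining optimism from bonuses built into their algorithms. Russo [11] proves a bound resembling (1) for stationary points of policy gradient methods, with an error measure that involves the action values of all aggregated policies.

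## 4. Using the invariant distribution

**Theorem 4.1** (Van Roy [14]). *Let $\mu$ be greedy for $\Phi\tilde r$, and let $\pi$ be invariant for $\mu$ and give positive mass to each cell. If $\Phi\tilde r=\Pi_\pi T\Phi\tilde r$, then*

$$(1-\alpha)\,\pi^\top(J_\mu-J^*)\le2\alpha\Delta .$$

**Proof.** Choose the constant $c$ so that $J=\Phi\tilde r-c\mathbf 1$ satisfies $J\le J^*$, with equality at some state $z$. Then $TJ\le TJ^*=J^*$. On the cell of $z$ the function $J$ equals $J^*(z)$, so (3) gives $TJ-J\le2\Delta$ there.

The residual $TJ-J$ differs from $T\Phi\tilde r-\Phi\tilde r$ by a constant, so it has the same mean on every cell. Therefore

$$\pi^\top(TJ-J)\le2\Delta. \tag{4}$$

Since $\pi^\top P_\mu=\pi^\top$ and $TJ=g_\mu+\alpha P_\mu J$,

$$\begin{aligned}
(1-\alpha)\pi^\top J_\mu=\pi^\top g_\mu&=\pi^\top(TJ-\alpha J)\\
&=(1-\alpha)\pi^\top TJ+\alpha\,\pi^\top(TJ-J)\\
&\le(1-\alpha)\pi^\top J^*+2\alpha\Delta.\qquad\square
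\end{aligned}$$

For comparison, the argument of [14], written out in full, has three stages:

1. It obtains (2) by solving a recursive inequality for the error. This uses three maximum-norm estimates: $T$ is a contraction, $\Pi_\pi$ is nonexpansive, and $\|J^*-\Pi_\pi J^*\|_\infty\le2\Delta$.
2. It derives $\pi^\top T\Phi\tilde r=\pi^\top J_\mu$ from the self-adjointness of $\Pi_\pi$ and the invariance of $\pi$.
3. It joins the two by a second use of contraction.

The first stage can be replaced by the argument of Bertsekas and Tsitsiklis [1, Proposition 6.8], recently extended by Li and Bertsekas [7]. That argument constructs a supersolution and a subsolution of the aggregated equation. It then iterates the aggregated operator, using both monotonicity and contraction.

Our proof shares with [14] the use of invariance in the first line of the last display. Otherwise it needs a single application of monotonicity and an average over one cell. Nothing is iterated, and no recursive inequality is solved.

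The two routes are related as follows. The left side of (4) equals $(1-\alpha)c$, so for $\alpha<1$ inequality (4) is equivalent to the upper half of (2). After the shift, that half is immediate, and the lower half is not needed. Unlike (2), the residual estimate remains useful at $\alpha=1$, as we will see in §7.

## 5. A simple example

The constant in Theorem 4.1 cannot be lowered for any $\alpha$. Let $\mathcal S=\{1,2\}$ form a single cell. In either state, action $u\in\{1,2\}$ moves the process to state $u$. Each period costs $0$ in state 1 and $2$ in state 2, whatever the action. Then $J^*=(0,2)$ and $\Delta=1$.

Every policy is greedy for a constant function. Let $\mu$ always choose action 2, so that $\pi=(0,1)$. The fixed point equation reads $\tilde r=2+\alpha\tilde r$, and its solution is $\tilde r=2/(1-\alpha)=J_\mu(2)$. Thus

$$(1-\alpha)\,\pi^\top(J_\mu-J^*)=2-2(1-\alpha)=2\alpha\Delta .$$

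Here the shifted function is $J=0$. It touches $J^*$ at state 1, which has no mass under $\pi$. The proof allows this, since it needs mass only somewhere in the cell of the contact point.

## 6. Exploration

Now let policies randomize, with $g_\mu$ and $P_\mu$ averaged over the action probabilities. For $\epsilon\ge0$, say that $\mu$ is *within $\epsilon$ of greedy* for $J$ if $T_\mu J\le TJ+\epsilon\mathbf 1$. Constant shifts of $J$ preserve this property.

**Theorem 6.1.** *Let $\mu$ be within $\epsilon$ of greedy for $\Phi\tilde r$, and let $\pi$ be invariant for $\mu$ and give positive mass to each cell. If $\Phi\tilde r=\Pi_\pi T_\mu\Phi\tilde r$, then*

$$(1-\alpha)\,\pi^\top(J_\mu-J^*)\le2\alpha\Delta+\epsilon .$$

**Proof.** Take $J$ and $z$ as in §4. Now $T_\mu J\le TJ+\epsilon\mathbf 1\le J^*+\epsilon\mathbf 1$, so $T_\mu J-J\le2\Delta+\epsilon$ on the cell of $z$. This residual again has the same mean on every cell, so $\pi^\top(T_\mu J-J)\le2\Delta+\epsilon$. By invariance,

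$$\begin{aligned}
(1-\alpha)\pi^\top J_\mu=\pi^\top g_\mu&=(1-\alpha)\pi^\top T_\mu J+\alpha\,\pi^\top(T_\mu J-J)\\
&\le(1-\alpha)(\pi^\top J^*+\epsilon)+\alpha(2\Delta+\epsilon).\qquad\square
\end{aligned}$$

The exploration scheme of [14] is a special case. Fix $J$ and $\epsilon>0$. At a state $x$ with $n$ actions, put

$$q_u=g_u(x)+\alpha\sum_yp_{xy}(u)J(y),\qquad \beta=\frac{n-1}{e\epsilon}.$$

The *Boltzmann policy* $\mu$ for $J$ selects $u$ with probability proportional to $e^{-\beta q_u}$. The operator $T^\epsilon$ of [14] is given by $T^\epsilon J=T_\mu J$ for this $\mu$. The next fact is from de Farias and Van Roy [2], and we include a proof.

**Lemma 6.1.** *The Boltzmann policy for $J$ is within $\epsilon$ of greedy for $J$.*

**Proof.** Fix $x$. The case $n=1$ is trivial, so let $n\ge2$. With $d_u=q_u-\min_vq_v$,

$$(T_\mu J-TJ)(x)=\frac{\sum_ud_ue^{-\beta d_u}}{\sum_ue^{-\beta d_u}} .$$

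Some $d_u$ is zero. Hence the denominator is at least 1, and the numerator has at most $n-1$ nonzero terms. Each term is at most $\max_{d\ge0}de^{-\beta d}=1/(e\beta)=\epsilon/(n-1)$. $\square$

A Boltzmann policy gives every action positive probability. In a communicating MDP, as assumed in [14], its chain is therefore irreducible and its invariant distribution has full support. Theorem 6.1 then applies to every solution of $\Phi\tilde r=\Pi_\pi T^\epsilon\Phi\tilde r$ in which $\pi$ is invariant for the Boltzmann policy for $\Phi\tilde r$. This is Theorem 7.1 of [14].

## 7. Extensions and open issues

For the average-cost objective, set $\alpha=1$ in $T$, $T_\mu$, and the Boltzmann policy. In a communicating MDP, the minimal average cost $\lambda^*$ is the same from every state, and the optimal differential cost function $h^*$ satisfies Bellman's equation

$$Th^*=h^*+\lambda^*\mathbf 1$$

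(Puterman [10, Chapters 8 and 9]). In what follows, $h^*$ may be any solution of this equation. Put $\Delta_h=\min_r\|h^*-\Phi r\|_\infty$.

**Theorem 7.1.** *Let $\mu$ be within $\epsilon$ of greedy for $\Phi\tilde r$, and let $\pi$ be invariant for $\mu$ and give positive mass to each cell. If $\Phi\tilde r=\Pi_\pi(T_\mu\Phi\tilde r-\tilde\lambda\mathbf 1)$ for some $\tilde\lambda\in\mathbb R$, then*

$$\pi^\top g_\mu-\lambda^*\le2\Delta_h+\epsilon .$$

**Proof.** Shift $\Phi\tilde r$ by a constant to get $J\le h^*$, with equality at some state $z$. Then

$$T_\mu J\le Th^*+\epsilon\mathbf 1=h^*+(\lambda^*+\epsilon)\mathbf 1 .$$

On the cell of $z$ we have $h^*\le J+2\Delta_h$, as in (3), and so $T_\mu J-J\le\lambda^*+2\Delta_h+\epsilon$ there. This residual has mean $\tilde\lambda$ on every cell. By invariance,

$$\pi^\top g_\mu=\pi^\top(T_\mu J-J)=\tilde\lambda\le\lambda^*+2\Delta_h+\epsilon.\qquad\square$$

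For a Boltzmann policy, Lemma 6.1 holds unchanged at $\alpha=1$. By irreducibility, $\pi$ has full support and $\pi^\top g_\mu$ is the average cost from every state. We thus obtain Theorem 9.1 of [14], whose proof is sketched there as a limit $\alpha\uparrow1$. The direct proof removes any need to relate solutions of the average-cost equation to solutions of the discounted ones.

The fixed point equation enters these proofs only by making the cell means of the residual equal. For an arbitrary $\tilde r$, let $\sigma\ge0$ be the amount by which the overall mean of $T_\mu\Phi\tilde r-\Phi\tilde r$ exceeds its smallest cell mean. A constant shift does not change $\sigma$, so the overall mean of $T_\mu J-J$ exceeds its mean on the cell of $z$ by at most $\sigma$. Theorems 4.1, 6.1, and 7.1 therefore hold without the fixed point equation once $\alpha\sigma$ is added to their right-hand sides, with $\alpha=1$ in Theorem 7.1.

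We have not addressed how to compute a fixed point, or a vector $\tilde r$ with small $\sigma$. Nor have we treated general linear approximators, for which the projection need not be a local average. Both issues are raised for fixed points in [14].

## References

[1] Bertsekas, D. P., J. N. Tsitsiklis. 1996. *Neuro-Dynamic Programming*. Athena Scientific, Belmont, MA.

[2] de Farias, D. P., B. Van Roy. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.* **105**(3) 589–608.

[3] de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Oper. Res.* **51**(6) 850–865.

[4] Dong, S., B. Van Roy, Z. Zhou. 2019. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

[5] Dong, S., B. Van Roy, Z. Zhou. 2021. Simple agent, complex environment: Efficient reinforcement learning with agent states. arXiv:2102.05261.

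[6] Gordon, G. J. 1995. Stable function approximation in dynamic programming. *Proc. 12th Internat. Conf. Machine Learning*, 261–268.

[7] Li, Y., D. P. Bertsekas. 2025. An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324, revised May 2026.

[8] MacQueen, J. 1966. A modified dynamic programming method for Markovian decision problems. *J. Math. Anal. Appl.* **14** 38–43.

[9] Odoni, A. R. 1969. On finding the maximal gain for Markov decision processes. *Oper. Res.* **17** 857–860.

[10] Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

[11] Russo, D. 2020. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

[12] Tsitsiklis, J. N., B. Van Roy. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning* **22** 59–94.

[13] Van Roy, B. 2005. TD(0) leads to better policies than approximate value iteration. *Advances in Neural Information Processing Systems*, Vol. 18, 1377–1384.

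[14] Van Roy, B. 2006. Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.* **31**(2) 234–244.
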